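# FLOWS IN ARBORESCENCES: A PROOF BY ONE REROUTING

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Glover's theorem on maximizing a linear function subject to finite lower and upper bounds on nested partial sums. The theorem names an optimal value for the variable of largest weight, so that the variables can be fixed one after another. We give that variable its prescribed value by rerouting an arbitrary feasible flow once, without loss of weight. On the path from its source to the sink, the new flow is the larger of the old flow and an explicit reference sequence. No duality, submodularity or limiting argument is used.

The same way of building flows also proves Glover's theorem on raising the bounds of one arc. For integer bounds and a fixed tie-breaking rule, we then obtain his rounding theorem.

## 1. Introduction

Glover [8] studies four optimization problems on a capacitated arborescence. His main result, Theorem 1 of [8], solves the first problem by a formula for the variable of largest weight, and his methods for the other three start from that solution. The journal article leaves its proofs to a technical report [7].

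We prove this theorem in full, for real bounds and weights of either sign. The argument consists of the elementary lemma of §3 and the proof in §4. Sections 5 and 6 derive Theorems 2 and 9 of [8] as supplements, and the main proof does not depend on them. No result of the works cited below is assumed.

## 2. Notation and Statement of the Problems

We keep the notation of [8]. Let $S_1,\dots,S_m$, with $m>n$, be distinct nonempty subsets of $\{1,\dots,n\}$, any two of which are disjoint or nested. They are numbered so that $S_j=\{j\}$ for $j\le n$, $S_m=\{1,\dots,n\}$, and every set comes after its proper subsets. Write $f_k(x)=\sum_{j\in S_k}x_j$. Given finite bounds $L_k,U_k$, call $x$ *feasible* if[^1]

$$L_k\le f_k(x)\le U_k,\qquad k=1,\dots,m. \tag{1}$$

Let $Ax=\sum_j a_jx_j$, where $a_1\ge\dots\ge a_n$. Problem I is to maximize $Ax$ subject to (1). Problems II, III and IV are to maximize or minimize $f_p(x)$ subject to (1) and

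$$Ax\ge a_0, \tag{2}$$

for $p=m$, $p\le n$ and $n<p<m$, respectively.

The established route to Problem I is through generalized polymatroids; see Frank and Tardos [5] and, for systems of the form (1), Borsik, Frank, Madarasi and Takács [1, §3.1]. It reaches Glover's formula in three steps. One first proves that (1) can be described by a compatible supermodular and submodular pair defined on all subsets. One then proves the corresponding extension of Edmonds' greedy theorem [3]. Finally, one evaluates the pair in terms of the given bounds. The proof below needs none of these steps.

There are also direct algorithms for related problems. Faaland [4] reduces certain tree-structured programs to a sequence of knapsack problems. Celis, Kapoor, Salehi and Vishnoi [2, §7.3] treat probability vectors by first meeting the lower bounds and then distributing the remainder.

The idea of shifting flow to the heaviest source comes from the classical exchange argument for greedy algorithms. That argument chooses an extremal optimum, finds a second source joined to the first by arcs with slack, and obtains a contradiction from a small transfer. Our contribution is the formula (9), which makes all the transfers at once, so that neither the extremal choice nor the search for slack is needed.[^2]

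[^1]: In [8] the $L_k$ are also nonnegative. We do not need this.

[^2]: We have not seen the report [7] and therefore make no comparison with its proofs.

## 3. A Network Representation and a Splitting Lemma

Regard each index $k$ as an arc carrying the flow $f_k(x)$. The arcs $1,\dots,n$ leave the sources, and arc $m$ enters the sink. For $k>n$, let $B_k$ index the maximal sets $S_h$ properly contained in $S_k$. These sets partition $S_k$, so

$$f_k(x)=\sum_{h\in B_k}f_h(x). \tag{3}$$

Each $p<m$ lies in exactly one $B_k$. We call $k$ the *successor* of $p$, and the other members of $B_k$ the *siblings* of $p$. The path from $p$ to the sink is $P_p=\{k:S_p\subseteq S_k\}$.

Recall that a sum of closed intervals is the interval obtained by adding their left endpoints and adding their right endpoints. A single point counts as an interval.

**LEMMA.**[^3] *Let $I_1,\dots,I_m$ be nonempty intervals such that*

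$$I_k\subseteq\sum_{h\in B_k}I_h\qquad\text{for all }k>n. \tag{4}$$

*Then some $y$ satisfies $f_k(y)\in I_k$ for all $k$.*

*Proof.* Give arc $m$ any number in $I_m$. For $k=m,m-1,\dots,n+1$, use (4) to split the number given to $k$ among the arcs $h\in B_k$, each receiving a number in $I_h$. Let $y_j$ be the number received by arc $j\le n$. By (3), $f_k(y)$ is the number received by arc $k$. ∎

[^3]: This is folklore. It is an instance of assignment without backtracking on a tree (compare Freuder [6]), and is closely related to the feasibility criteria in [8, §8].

## 4. A Rerouting for Problem I

Glover's revised lower bounds are $L_j^*=L_j$ for $j\le n$ and

$$L_k^*=\max\Big\{L_k,\ \sum_{h\in B_k}L_h^*\Big\},\qquad \Delta_k=L_k^*-\sum_{h\in B_k}L_h^*\ \ge 0\qquad(k>n). \tag{5}$$

Let $\sigma_p$ be the sum of $L_h^*$ over the siblings $h$ of $p$. His revised upper bounds are $U_m^*=U_m$ and

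$$U_p^*=\min\{U_p,\ U_k^*-\sigma_p\}\qquad(p\in B_k). \tag{6}$$

The flows $f_k$ of any feasible solution satisfy

$$f_k\ge L_k^*,\qquad f_k\ge f_p+\sigma_p\ \ (p\in B_k),\qquad f_k\le U_k^*. \tag{7}$$

The first inequality follows from (3) and (5) by induction from the sources. The second follows from the first and (3). The third follows from the second and (6) by induction from the sink.

**THEOREM 1** (Glover [8, Theorem 1]). *Let*

$$D=L_1+\sum_{k\in P_1-\{1\}}\Delta_k,\qquad v=\begin{cases}U_1^*&\text{if }a_1>0,\\ \min\{U_1^*,D\}&\text{if }a_1\le0.\end{cases}$$

*If Problem I has an optimal solution, then it has one with $x_1=v$.*

*Proof.* Let $x$ be feasible, with flows $f_k$. It suffices to find a feasible $y$ with $y_1=v$ and $Ay\ge Ax$.

Below, $p$ and $k$ denote consecutive arcs of $P_1$. Define a reference sequence on $P_1$ by

$$w_1=v,\qquad w_k=w_p+\sigma_p.$$

From $p$ to $k$, the increments of $f$ and $U^*$ are at least $\sigma_p$, by (7) and (6). The increment of $L^*$ is $\sigma_p+\Delta_k$, by (5). Hence $f-w$, $U^*-w$ and $L^*-w$ are all nondecreasing along $P_1$. Comparison with the ends of the path gives, for every $i\in P_1$,

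$$f_i-w_i\ge x_1-v,\qquad U_i^*-w_i\ge U_1^*-v\ge0,\qquad L_i^*-w_i\le L_m^*-w_m=D-v. \tag{8}$$

*Suppose $x_1>v$.* Since $x_1\le U_1^*$, we must have $a_1\le0$ and $v=D$. Lower $x_1$ to $v$ and change nothing else. No weight is lost. By (8), the flow on each $i\in P_1$ falls to $f_i-(x_1-v)\ge w_i\ge L_i^*\ge L_i$, so the result is feasible.

*Suppose $x_1\le v$.* Put

$$g_i=\max\{f_i,w_i\}\qquad(i\in P_1). \tag{9}$$

Then $g_1=v$. Also $L_i\le g_i\le U_i$, because $x$ is feasible and $w_i\le U_i^*\le U_i$. We apply the Lemma with $I_i=\{g_i\}$ on $P_1$ and $I_i=[L_i^*,f_i]$ off $P_1$.

Off $P_1$, condition (4) holds by (3) and (5). On $P_1$, both arguments of the maximum have increments between $\sigma_p$ and $f_k-f_p$, so

$$\sigma_p\le g_k-g_p\le f_k-f_p.$$

The outer terms are the sums of $L_h^*$ and of $f_h$ over the siblings $h$ of $p$, so this is exactly (4).

The Lemma gives a feasible $y$ with $y_1=v$, $f_m(y)=g_m$, and $y_j\le x_j$ for $j\ge2$. Since $a_j\le a_1$,

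$$Ay-Ax\ \ge\ a_1\sum_{j=1}^n(y_j-x_j)\ =\ a_1(g_m-f_m). \tag{10}$$

If $a_1>0$, the right side is nonnegative by (9). If $a_1\le0$, then $v\le D$, so $w_m\le L_m^*\le f_m$ by (8) and (7), and the right side is zero. ∎

**COROLLARY 1** ([8, Corollary 1]). *If (1) has a solution, then for any one index $j\le n$, every value between $\min\{U_j^*,\ L_j+\sum_{k\in P_j-\{j\}}\Delta_k\}$ and $U_j^*$ is taken by $x_j$ in some feasible solution.*

*Proof.* Renumber the sources so that $j=1$. Theorem 1 gives the lower endpoint with $A=0$ and the upper endpoint with $A=(1,0,\dots,0)$. Convex combinations give the rest. ∎

Glover's algorithm follows. Fix $x_1$ by setting $L_1=U_1=v$. Its weight now contributes only a constant and may be lowered below all the others. Theorem 1, with the bounds recomputed, then prescribes $x_2$, and so on. Each variable is assigned once.

**COROLLARY 2.** *Suppose (1) has a solution. If the bounds are integers, Problem I has an integer optimum. If the weights are distinct and nonzero, its optimum is unique.*

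*Proof.* An optimum exists by compactness, and integer bounds give an integer $v$ at each step of the algorithm.

For uniqueness, suppose $a_1$ is nonzero and strictly largest, and let $x$ be optimal. The first case of the proof of Theorem 1 would strictly increase the weight, so the second case applies. Then $Ay=Ax$ in (10) forces $y_j=x_j$ for $j\ge2$ and $g_m=f_m$. Hence $x_1=y_1=v$. The same argument applies at each later step. ∎

## 5. Properties of Optimal Solutions

Let Problem I$^1$ be obtained from Problem I by replacing the bounds of one arc $p$ with $L_p^1\ge L_p$ and $U_p^1\ge U_p$.

**THEOREM 2** ([8, Theorem 2]).[^4] *Suppose both problems are feasible. Every optimum of either problem belongs to a pair $x^0,x^1$, optimal for I and I$^1$ respectively, such that* (i) *$x_j^1\ge x_j^0$ for $j\in S_p$,* (ii) *$x_j^1\le x_j^0$ for $j\notin S_p$, and* (iii) *$f_k(x^1)\ge f_k(x^0)$ for $k\in P_p$.*

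*Proof.* Take any optima $x$ of I and $y$ of I$^1$. We find a vector $z$ such that:

- $z_j\ge0$ on $S_p$, $z_j\le0$ off $S_p$, and $f_k(z)\ge0$ on $P_p$;
- $x+z$ is feasible for I$^1$, and $y-z$ is feasible for I.

Then $A(x+z)\le Ay$ and $A(y-z)\le Ax$. Adding shows that both are equalities, so the pairs $(x,x+z)$ and $(y-z,y)$ prove the theorem.

Put $d_k=f_k(y-x)$. If $d_p\le0$, take $z=0$, since

$$L_p\le L_p^1\le f_p(y)\le f_p(x)\le U_p\le U_p^1.$$

Otherwise write $d_k^+=\max\{d_k,0\}$ and $d_k^-=\min\{d_k,0\}$. Put $g_p=d_p$, and $g_k=\min\{g_q,d_k^+\}$ when $k$ is the successor of $q\in P_p$. Let

$$I_k=\begin{cases}\{g_k\}&\text{if }k\in P_p,\\ [0,d_k^+]&\text{if }S_k\subsetneq S_p,\\ [d_k^-,0]&\text{if }S_k\cap S_p=\emptyset.\end{cases}$$

By (3), $\sum_{h\in B_k}d_h^-\le d_k^-$ and $d_k^+\le\sum_{h\in B_k}d_h^+$ for $k>n$. This gives (4) when $k=p$ or $k\notin P_p$. When $k$ is the successor of $q\in P_p$, condition (4) reads

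$$g_q+\sum_{h\in B_k-\{q\}}d_h^-\ \le\ g_k\ \le\ g_q.$$

This is clear if $g_k=g_q$. If not, then $0\le d_k^+=g_k<g_q\le d_q^+$. Thus $g_q\le d_q$, and the left side is at most $d_k\le g_k$.

The Lemma now gives a $z$ with the required signs. Each $f_k(z)$ lies between $0$ and $d_k$, so the flows of $x+z$ and $y-z$ lie between those of $x$ and $y$. On arc $p$ they equal $f_p(y)$ and $f_p(x)$, respectively. Both feasibility claims follow. ∎

[^4]: Glover credits Ignall and Veinott [10] with an independent version for nonlinear objectives. Exchanging a sign-compatible part of the difference of two optima is a standard device in network flows; see Granot and Veinott [9].

## 6. Integer Solutions to Problems II, III and IV

Suppose the bounds are integers, and fix an arc $p$. For each value $t$ that $f_p$ takes under (1), let $x(t)$ maximize $Ax$ subject to (1) and $f_p(x)=t$, with ties broken by minimizing $\sum_j jx_j$.

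Since a polytope has finitely many vertices, this is the same as using the weights $a_j-j\epsilon$ for all sufficiently small $\epsilon>0$. This is the perturbation of [8, §6.1], which we use only to break ties, leaving (2) unchanged. The perturbed weights are distinct and nonzero. By Corollary 2, $x(t)$ is unique, and it is integral when $t$ is.

**THEOREM 3** ([8, Theorem 9]). *Suppose the bounds are integers and (1), (2) have a common solution. Let $t$ be the largest (smallest) value of $f_p$ subject to (1) and (2). If $t$ is an integer, $x(t)$ is integral. Otherwise $x(t)$ has exactly one fractional component $x_r$ with $r\in S_p$, and at most one fractional component $x_s$ with $s\notin S_p$. When the latter exists, $x_r+x_s$ is an integer. Rounding $x_r$ down (up) and $x_s$ up (down) gives $x(\tau)$, where $\tau$ is the largest (smallest) integer value of $f_p$ subject to (1) and (2).*

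*Proof.* Only the case $t=i+\theta$, with $i$ an integer and $0<\theta<1$, remains. Tighten the bounds of arc $p$ to $i$ and $i+1$. Each vertex of the resulting polytope is the unique optimum for some weights, and so is integral by Corollary 2 (after renumbering the sources).

Hence $x(t)=(1-\theta)y+\theta y'$ for feasible $y,y'$ with $f_p(y)=i$ and $f_p(y')=i+1$. Choose one $\epsilon$ that serves for $i$, $t$ and $i+1$. Replacing $y,y'$ by $x(i),x(i+1)$ cannot lower the perturbed weight, so uniqueness gives

$$x(t)=x(i)+\theta z,\qquad z=x(i+1)-x(i).$$

Apply Theorem 2 with the perturbed weights and the bounds $(i,i)$ and $(i+1,i+1)$ on arc $p$. It shows that the integer vector $z$ is nonnegative on $S_p$, is nonpositive elsewhere, and has nonnegative total. Its sum over $S_p$ is 1. So $z$ has one entry $1$ in $S_p$, at most one entry $-1$ outside $S_p$, and no other nonzero entry. This identifies the fractional components and shows that the rounding gives $x(i)$ (respectively $x(i+1)$).

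It remains to check (2). An integer optimum $x^0$ of Problem I satisfies (2), so $f_p(x^0)\le i$ (respectively $f_p(x^0)\ge i+1$). The segment from $x^0$ to $x(t)$ therefore contains a solution of (1) and (2) with $f_p=i$ (respectively $i+1$). The rounded vector has at least the weight of that solution. ∎

## 7. A Numerical Example

Let $n=4$, $S_5=\{1,2\}$, $S_6=\{3,4\}$, $S_7=\{1,2,3,4\}$ and $A=(-1,-2,-3,-4)$. Table 1 shows the rerouting of §4 applied to $x=(1,3,3,3)$.

TABLE 1

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $L_k,U_k$ | 0, 6 | 1, 4 | 0, 4 | 1, 4 | 3, 7 | 3, 8 | 9, 12 |
| $L_k^*$ | 0 | 1 | 0 | 1 | 3 | 3 | 9 |
| $f_k(x)$ | 1 | 3 | 3 | 3 | 4 | 6 | 10 |
| $w_k$ | 5 | | | | 6 | | 9 |
| $f_k(y)$ | 5 | 1 | 3 | 1 | 6 | 4 | 10 |

Here $P_1=\{1,5,7\}$, $U_1^*=6$ and $D=0+2+3=5$, so $v=5$. Formula (9) puts the flows $5,6,10$ on $P_1$. This leaves 1 for arc 2 and 4 for arc 6, which we split as $3+1$. The weight rises from $-28$ to $-20$. Fixing the other variables in turn gives the optimum $(5,1,2,1)$, of weight $-17$.

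## References

1. Borsik, N. A., Frank, A., Madarasi, P. and Takács, T., "Prefix-Bounded Matrices," arXiv:2505.10739 (2025).
2. Celis, L. E., Kapoor, S., Salehi, F. and Vishnoi, N. K., "An Algorithmic Framework to Control Bias in Bandit-based Personalization," arXiv:1802.08674 (2018).
3. Edmonds, J., "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 69–87.
4. Faaland, B., "A Weighted Selection Algorithm for Certain Tree-Structured Linear Programs," *Operations Research*, Vol. 32, No. 2 (1984).
5. Frank, A. and Tardos, É., "Generalized Polymatroids and Submodular Flows," *Mathematical Programming*, Vol. 42 (1988), pp. 489–563.
6. Freuder, E. C., "A Sufficient Condition for Backtrack-Free Search," *Journal of the ACM*, Vol. 29 (1982), pp. 24–32.
7. Glover, F., "Flows in Arborescences," NONR 760(24) NR 047-048, Carnegie Institute of Technology, Pittsburgh (July 1967).
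8. ——, "Flows in Arborescences," *Management Science*, Vol. 17, No. 9 (May 1971), pp. 568–586.
9. Granot, F. and Veinott, A. F., Jr., "Substitutes, Complements and Ripples in Network Flows," *Mathematics of Operations Research*, Vol. 10 (1985), pp. 471–497.
10. Ignall, E. and Veinott, A. F., Jr., "Optimality of Myopic Inventory Policies for Several Substitute Products," *Management Science*, Vol. 15, No. 5 (January 1969), pp. 284–304.
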